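\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Transience and Critical Friction for Strang Splittings\\ of Kinetic Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A splitting of kinetic Langevin dynamics, such as OBABO or BAOAB, is numerically stable if it is stable on every Gaussian target with curvature in $[1,\kappa]$. We ask whether it then has an invariant law on every target with these curvature bounds. It need not. At every small step size $h$ there is a critical friction below which the chain can escape to infinity almost surely on a smooth strongly convex potential. For all six standard Strang splittings, the critical friction is asymptotic to $(\kappa-1)h/8$ in every dimension $d\ge2$. In dimension one it is of order $h^{3/2}$, up to a factor $\log(1/h)$. Between these two scales every one-dimensional chain is ergodic, although its noise-free version can have attracting cycles at arbitrarily high energies and geometric ergodicity can fail. The one-dimensional upper bound combines a large-sieve estimate for the energy error with a volume-growth argument showing that noise lowers the energy more easily than it raises it. The lower bound uses a log-periodic force in resonance with the step size.
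\end{abstract}

\section{Introduction}

\subsection{Motivation}

For a potential $U:\R^d\to\R$ and a friction $\gamma>0$, kinetic Langevin dynamics is the diffusion
\begin{equation}\label{eq:KLD}
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t .
\end{equation}
We take $U$ from the class
\[
\cU_\kappa^d=\{U\in C^\infty(\R^d):\ \Id\preceq\nabla^2U\preceq\kappa\,\Id\},\qquad \kappa>1,
\]
on which \eqref{eq:KLD} is geometrically ergodic at every friction \cite{MSH}. A discretization is judged by how fast it approaches its own invariant law and by the bias of that law. Both criteria presuppose that the law exists. For the Euler scheme of overdamped Langevin dynamics, Gaussian targets decide the matter: the condition $h<2/\kappa$ that they impose makes $x\mapsto x-h\nabla U(x)$ a contraction for every $U\in\cU_\kappa^d$.

Bou-Rabee \cite{BR} identified the Strang splittings of \eqref{eq:KLD} with noisy heavy-ball recursions and turned the cycles of Goujaud, Taylor and Dieuleveut \cite{GTD} into mixing time lower bounds. The forces in those examples are bounded perturbations of linear maps, so the chains mix slowly but have invariant laws. Nonexistence appears there only when the step size is unstable on a Gaussian target \cite[Lemma~2.2]{BR}. This leaves a question that comes before any mixing or bias estimate.

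\begin{question}\label{q}
For which step sizes and frictions does a Strang splitting have an invariant law for every $U\in\cU_\kappa^d$? Does the answer depend on $d$?
\end{question}

\subsection{Contributions}

We answer Question~\ref{q} for small step sizes, with the sharp constant when $d\ge2$ and the sharp exponent when $d=1$. The relative energy error of a splitting over unit time can be of order $h$, and friction has to remove it. In the plane, an outward spiral keeps visiting new points, and the potential can be designed to give the worst error at each step. This leads to the threshold $(\kappa-1)h/8$.

The main result concerns the line, where all orbits of high energy cross the same intervals. The energy error is the inner product of $U''$ with a sawtooth function determined by the orbit. About $1/h$ energy windows give nearly orthogonal sawtooth functions, so in some window the error is smaller by a factor of about $h^{1/2}$. That window is a barrier, and there is one at every scale.

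Barriers alone do not give an invariant law, because the chain can be trapped in attracting cycles between them. It leaves these only through rare fluctuations, which could carry it outward. We show that inward fluctuations are much more likely, without having to describe the attractors. Finally, we construct a potential showing that the gain of $h^{1/2}$ cannot be improved.

\subsection{Setting and notation}

The splittings are built from the maps
\[
\mathrm A_t(x,v)=(x+tv,v),\quad \mathrm B_t(x,v)=(x,v-t\nabla U(x)),\quad
\mathrm O_t(x,v)=\bigl(x,e^{-\gamma t}v+\sqrt{1-e^{-2\gamma t}}\,\xi\bigr),
\]
with a fresh standard Gaussian $\xi$ at each use. Each of the six palindromes below applies its middle letter with $t=h$ and the other letters with $t=h/2$. Put $\beta=e^{-\gamma h}$ and
\[
s=\begin{cases}h^2(1+\beta)/2&\text{for OBABO, ABOBA, BAOAB, OABAO},\\ h^2\sqrt\beta&\text{for AOBOA, BOAOB}.\end{cases}
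\]
Without noise, the points where the force is evaluated obey the heavy-ball recursion \cite{BR}
\begin{equation}\label{eq:HB}
y_{k+1}=(1+\beta)y_k-\beta y_{k-1}-s\nabla U(y_k).
\end{equation}
We always assume \emph{numerical stability}, $s\kappa<2(1+\beta)$, which holds when $h<2/\sqrt\kappa$.

An invariant law is an invariant probability measure. A chain $(Z_k)$ with kernel $Q$ is \emph{ergodic} if it has an invariant law $\pi$ and $\|\delta_zQ^k-\pi\|_{\TV}\to0$ for every $z$. It is \emph{geometrically ergodic} if in addition $\int\|\delta_zQ^k-\pi\|_{\TV}\,\pi(dz)$ decays exponentially; this is equivalent to the usual definition \cite{NT}. It is \emph{transient} if $|Z_k|\to\infty$ almost surely from every initial state, which excludes an invariant law. The \emph{critical friction} is
\[
\gamma_d(h)=\sup\{\gamma>0:\ \text{the chain has no invariant law for some }U\in\cU_\kappa^d\}.
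\]
We write $B(z,r)$ for a closed ball and $|D|$ for the area of a planar set.

\subsection{Main results}

All statements apply to each of the six splittings.

\begin{theorem}[Dimension one]\label{thm:line}
For every $\kappa>1$ there are $c,C,h_0>0$ such that the following holds for $h\le h_0$.
\begin{enumerate}
\item[\rm(i)] If $\gamma\ge Ch^{3/2}\log(1/h)$, the chain is ergodic for every $U\in\cU_\kappa^1$.
\item[\rm(ii)] If $0<\gamma\le ch^{3/2}$, the chain is transient for some $U\in\cU_\kappa^1$.
\end{enumerate}
\end{theorem}

For $m\ge3$ let $e_m=4\sin^2(\pi/m)$ and
\[
P_m=(e_m-s)(\beta e_m-s\kappa)+2(1-\beta)(\kappa-1)s+(1-\beta)^2e_m .
\]
This is $\kappa$ times the cycling quadratic of \cite{GTD}, as normalized in \cite[Section~3]{BR}.

\begin{theorem}[Criteria at every stable step size]\label{thm:plane}\leavevmode
\begin{enumerate}
\item[\rm(i)] The chain is geometrically ergodic for every $d\ge1$ and every $U\in\cU_\kappa^d$ if
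\begin{equation}\label{eq:safe}
h^2(\kappa-1)<16\Bigl(1-\frac{h^2\kappa}4\Bigr)\tanh\frac{\gamma h}2 .
\end{equation}
\item[\rm(ii)] If $P_m<0$ for some $m\ge3$, then for every $d\ge2$ the chain is transient for some $U\in\cU_\kappa^d$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp constant]\label{cor:eight}
Fix $\kappa>1$ and $\eps\in(0,1)$. For all sufficiently small $h$:
\begin{enumerate}
\item[\rm(i)] If $\gamma\ge(1+\eps)(\kappa-1)h/8$, the chain is geometrically ergodic for every $d$ and every $U\in\cU_\kappa^d$.
\item[\rm(ii)] If $\gamma\le(1-\eps)(\kappa-1)h/8$, then for every $d\ge2$ it is transient for some $U\in\cU_\kappa^d$, and it fails to be geometrically ergodic for some $U\in\cU_\kappa^1$.
\end{enumerate}
\end{corollary}

In particular, as $h\to0$,
\[
\gamma_d(h)\sim\frac{(\kappa-1)h}8\quad(d\ge2),\qquad
ch^{3/2}\le\gamma_1(h)\le Ch^{3/2}\log\frac1h .
\]

\subsection{Related work}

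Transience of Langevin discretizations is classical when the force grows superlinearly or the step size is linearly unstable \cite{RT,MSH}. Neither happens here. Geometric ergodicity of kinetic discretizations at fixed friction and sufficiently small step size is proved in \cite{DEMS}. The contraction estimate of \cite{LPW} for OBABO is explicit but requires $\gamma>2\sqrt\kappa$.

The deterministic phenomena behind Theorem~\ref{thm:plane} are known. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} characterize the tunings for which \eqref{eq:HB} converges uniformly over all dimensions. Their Theorem~3.3 gives a convergence test based on consecutive iterates and shows that a strict cycling inequality forces exponential growth in the worst case. Hernanz \cite{Her} uses decaying spirals and a perturbed energy to find the optimal heavy-ball rate, where the same constant $8$ appears. Theorem~\ref{thm:plane} is a stochastic counterpart of these results. To follow an orbit in the presence of noise we make the Hessian constant near it, as in \cite{GTD,BR}.

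Fotopoulos, Helcig, Deck and Alsbach \cite{FHDA} show that every roots-of-unity cycle projects to a one-dimensional cycle, and we use their projection for the last assertion of Corollary~\ref{cor:eight}. These cycles therefore do not distinguish the line from the plane, whereas Theorem~\ref{thm:line} shows that escape to infinity does. We know of no earlier version of the exponent $3/2$, even for boundedness of the deterministic recursion.

Step-size resonances of symplectic integrators are well known \cite{SMSS}. Our upper bound borrows the duality argument of the large sieve \cite{Mon}, the comparison of control costs from Freidlin--Wentzell theory \cite{FW}, and state-dependent drift conditions \cite{MT}.

\subsection{Organization of the paper}

Section~\ref{sec:normal} reduces the six splittings to one recursion and gives a transience criterion. Section~\ref{sec:eight} proves Theorem~\ref{thm:plane} and Corollary~\ref{cor:eight}. Sections~\ref{sec:erg} and~\ref{sec:trans} prove the two parts of Theorem~\ref{thm:line}. Section~\ref{sec:disc} discusses consequences and remaining gaps.

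\section{A common normal form and a transience criterion}\label{sec:normal}

Let $\eta=\sqrt s$ and define $F(x,v)=(x^+,v^+)$ by
\[
y=x+\tfrac\eta2v,\qquad v^+=\beta v-\eta\nabla U(y),\qquad x^+=y+\tfrac\eta2v^+ .
\]
Solutions of \eqref{eq:HB} correspond to orbits $z_k=\bigl(\frac{y_k+y_{k-1}}2,\frac{y_k-y_{k-1}}\eta\bigr)$ of $F$. With independent standard Gaussians $\xi_k$, consider the chain $Z_k=(X_k,V_k)$ given by
\begin{equation}\label{eq:normal}
Z_{k+1}=F(Z_k)+\iota(\sigma\xi_{k+1}),\qquad \iota(u)=(\vartheta\eta u,u),
\end{equation}
and put $Y_k=X_k+\frac\eta2V_k$.

\begin{lemma}[Normal form]\label{lem:normal}
For each splitting there are $\sigma>0$ and $\vartheta\in\{\frac12,\frac12-\frac1{1+\beta}\}$ such that the splitting is ergodic, geometrically ergodic, or transient exactly when \eqref{eq:normal} is. The two-step kernel of \eqref{eq:normal} has a positive, jointly continuous density.
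\end{lemma}

\begin{proof}
For ABOBA and AOBOA, multiplying the velocity by $h/\eta$ gives \eqref{eq:normal} with $\vartheta=\frac12$. The word $\mathrm B_h\mathrm A_{h/2}\mathrm O_h\mathrm A_{h/2}$, read from left to right, maps $(y,p)$ to
\[
p^+=\beta(p-h\nabla U(y))+\sqrt{1-\beta^2}\,\xi,\qquad
y^+=y+\frac h{2\beta}\Bigl((1+\beta)p^+-\sqrt{1-\beta^2}\,\xi\Bigr).
\]
In the variables $v=h(1+\beta)p/(2\beta\eta)$ and $x=y-\eta v/2$, this is \eqref{eq:normal} with $\vartheta=\frac12-\frac1{1+\beta}$.

Each remaining splitting has a kernel $Q_1Q_2$, where $Q_1,Q_2$ are products of substeps and $Q_2Q_1$ is one of these three kernels. If $\pi$ is invariant for $Q_1Q_2$, then $\pi Q_1$ is invariant for $Q_2Q_1$, and
\[
\|\delta_z(Q_2Q_1)^{k+1}-\pi Q_1\|_{\TV}\le\int Q_2(z,dz')\,\|\delta_{z'}(Q_1Q_2)^k-\pi\|_{\TV}.
\]
This and the symmetric statement transfer both kinds of ergodicity. For transience, apply $Q_1$ and $Q_2$ alternately. Each sends compact sets to tight families of laws. By the conditional Borel--Cantelli lemma, almost surely the even subsequence visits some compact set infinitely often if and only if the odd one does.

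Finally, $X_2-\vartheta\eta V_2$ does not depend on $\xi_2$. For the two values of $\vartheta$, its derivative in $\xi_1$ is
\[
\sigma\eta\,\Id\qquad\text{or}\qquad \frac{\sigma\eta\beta}{(1+\beta)^2}\bigl(2(1+\beta)\Id-s\nabla^2U(Y_1)\bigr),
\]
which is uniformly positive definite. Since $\xi_2$ enters $V_2$ additively, $(\xi_1,\xi_2)\mapsto Z_2$ is a diffeomorphism, and the density statement follows.
\end{proof}

From now on the chain is \eqref{eq:normal}. By the density statement it is irreducible and aperiodic, compact sets are small, and it is ergodic as soon as some power of its kernel has an invariant law \cite[Chapter~13]{MT}.

\begin{lemma}[Following an orbit]\label{lem:tube}
Let $(y_k)$ solve \eqref{eq:HB}, with corresponding orbit $(z_k)$. Suppose $\nabla^2U=\lambda\,\Id$ on $B(y_k,r\rho^k)$ for all $k\ge0$, where $\lambda\in[1,\kappa]$, $r>0$ and $\rho\ge1$.
\begin{enumerate}
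\item[\rm(i)] There is $\eps>0$, independent of $r$ and of the orbit, such that $|Z_0-z_0|\le\eps r$ and $|\xi_k|\le\eps r\rho^k$ for $1\le k\le n$ imply $|Y_k-y_k|\le r\rho^k$ for $0\le k\le n$.
\item[\rm(ii)] If $\rho>1$ and $\inf_k\rho^{-k}|y_k|>0$, the chain is transient.
\end{enumerate}
\end{lemma}

\begin{proof}
While $Y_k\in B(y_k,r\rho^k)$, we have $Z_{k+1}-z_{k+1}=M_\lambda(Z_k-z_k)+\iota(\sigma\xi_{k+1})$ for a fixed matrix $M_\lambda$. Its eigenvalues solve $t^2-(1+\beta-s\lambda)t+\beta=0$, so $\sum_k\|M_\lambda^k\|<\infty$ by numerical stability. For small $\eps$, induction gives $|Z_k-z_k|\le C\eps r\rho^k$ and hence (i).

For (ii), decrease $r$ so that $|y_k|\ge2r\rho^k$. The event that $|\xi_k|\le\eps r\rho^k$ for all $k$ has positive probability. By (i) and the positive density, the probability of $\mathcal E=\{|Z_k|\to\infty\}$ is bounded below on each compact set of initial states. L\'evy's zero--one law gives $\Pp(\mathcal E\mid Z_0,\dots,Z_k)\to\mathbf 1_{\mathcal E}$. Outside $\mathcal E$ some compact set is visited infinitely often, so the limit cannot be zero there. Hence $\Pp(\mathcal E)=1$.
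\end{proof}

On the line, the Hessian can be made constant near a self-similar set without changing the force on that set.

\begin{lemma}[Flattening]\label{lem:flat}
Let $\mathcal O\subset\R\setminus\{0\}$ be finite and $\Lambda>1$. Let $f$ be defined on $\bigcup_{j\in\Z}\Lambda^j\mathcal O$, with $f(\Lambda y)=\Lambda f(y)$ and Lipschitz constant less than $\min\{\lambda-1,\kappa-\lambda\}$. Then there are $U\in\cU_\kappa^1$ and $r\in(0,\frac12)$ such that
\[
U'(x)=\lambda x+f(y)\qquad\text{whenever } y\in\textstyle\bigcup_{j\ge0}\Lambda^j\mathcal O\text{ and }|x-y|\le r|y|.
\]
\end{lemma}

\begin{proof}
Extend $f$ as a constant on each interval $B(y,2r|y|)$ and linearly between consecutive intervals. Set it to zero at the origin and on any half-line not yet covered. By self-similarity only finitely many slopes occur. As $r\to0$ they tend to difference quotients of $f$, so the Lipschitz bound persists for small $r$. Convolve the extension with a mollifier of radius $r\min_{\mathcal O}|y|$ and add $\lambda x$ to obtain $U'$.
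\end{proof}

\section{The threshold $(\kappa-1)h/8$}\label{sec:eight}

The constant $8$ is the worst-case constant in the trapezoidal rule. An outward spiral shows that it is asymptotically attained.

\begin{proof}[Proof of Theorem~\ref{thm:plane}(i)]
Translate so that $\min U=U(0)=0$. Along a solution of \eqref{eq:HB} write $g_k=\nabla U(y_k)$, $\Delta_k=y_{k+1}-y_k$ and $c_k=\langle\Delta_{k-1},\Delta_k\rangle$. The Hessian bounds give $\langle g_{k+1}-g_k,\Delta_k\rangle\le\kappa|\Delta_k|^2$ and
\[
U(y_{k+1})-U(y_k)-\tfrac12\langle g_k+g_{k+1},\Delta_k\rangle
=\int_0^1(\tfrac12-t)\langle\Delta_k,\nabla^2U(y_k+t\Delta_k)\Delta_k\rangle\,dt\le\tfrac{\kappa-1}8|\Delta_k|^2 .
\]
After substituting $sg_k=\beta\Delta_{k-1}-\Delta_k$, these inequalities read
\begin{align*}
0&\le c_{k+1}+\beta c_k-(1+\beta-s\kappa)|\Delta_k|^2,\\
2s\bigl(U(y_{k+1})-U(y_k)\bigr)&\le\beta c_k-c_{k+1}-\bigl(1-\beta-\tfrac{s(\kappa-1)}4\bigr)|\Delta_k|^2 .
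\end{align*}
Add $\frac{1-\beta}{1+\beta}$ times the first to the second. For $L_k=2sU(y_k)+\frac{2\beta}{1+\beta}c_k$ we obtain
\[
L_{k+1}\le L_k-\delta|\Delta_k|^2,\qquad
\delta=2(1-\beta)\Bigl(1-\frac{s\kappa}{2(1+\beta)}\Bigr)-\frac{s(\kappa-1)}4 .
\]
Since $s\le h^2(1+\beta)/2$, condition \eqref{eq:safe} gives $\delta>0$. Also $2U(y_k)\ge|g_k|^2/\kappa$ and $c_k\ge-s^2|g_k|^2/(4\beta)$, so $L_k\ge0$ by numerical stability.

Thus $\sum_k|\Delta_k|^2\le C|z_0|^2$. As $s|y_k|\le s|g_k|\le|\Delta_{k-1}|+|\Delta_k|$, it follows that $\sum_k|z_k|^2\le C|z_0|^2$ for every orbit. Applying this from each of $z_0,\dots,z_{n-1}$ gives $n|z_n|^2\le C^2|z_0|^2$. Hence some $n$ satisfies $|F^n(z)|\le|z|/2$ for all $z$. Since $F$ is Lipschitz, $\E_z|Z_n|\le|z|/2+C$. This geometric drift condition proves the claim \cite[Theorem~15.0.1]{MT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(ii)]
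It suffices to treat $d=2$, since independent Gaussian coordinates can be appended. Identify $\R^2$ with $\mathbb C$ and let $\omega=e^{2\pi\ii/m}$ and $\zeta=\rho\omega$. The spiral $y_k=\zeta^k$ solves \eqref{eq:HB} if
\begin{equation}\label{eq:spiral}
\nabla U(y_k)=y_k+(\kappa-1)My_k,\qquad M=\frac{1+\beta-s-\zeta-\beta/\zeta}{(\kappa-1)s}.
\end{equation}
For $\rho=1$, it is shown in \cite[proof of Theorem~3.1(ii)]{BR} that $P_m<0$ implies
\[
\langle M\omega^j,1-M\rangle<\langle M,1-M\rangle=:b,\qquad 1\le j<m .
\]
Fix $\rho>1$ close enough to $1$ that these inequalities persist. Since $\sum_{j=0}^{m-1}\omega^j=0$, they imply $b>0$. The convex function
\[
\varphi(q)=\sup_{k\in\Z}\bigl(\langle M\zeta^k,q\rangle-\tfrac b2\rho^{2k}\bigr)
\]
is finite and satisfies $\varphi(\zeta q)=\rho^2\varphi(q)$. At $q=1-M+u$, the term with index $k\neq0$ exceeds the term with index $0$ by at most
\[
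-\tfrac b2(\rho^k-1)^2+|M|(\rho^k+1)|u|.
\]
For small $r$ this is negative whenever $k\ne0$ and $|u|\le3r$. Therefore $\nabla\varphi=My_k$ on $B((1-M)y_k,2r\rho^k)$.

As in smooth convex interpolation \cite{THG}, pass to the Moreau envelope $\widetilde\varphi(y)=\min_q(\varphi(q)+\frac12|y-q|^2)$. It is convex, its gradient is $1$-Lipschitz, and $\nabla\widetilde\varphi(q+p)=p$ for $p\in\partial\varphi(q)$. So $\nabla\widetilde\varphi=My_k$ on $B(y_k,2r\rho^k)$. With a mollifier $\varrho$ of radius $r$, the potential $U=\frac12|\cdot|^2+(\kappa-1)\,\widetilde\varphi*\varrho$ lies in $\cU_\kappa^2$. For $k\ge0$ it satisfies \eqref{eq:spiral} and has Hessian $\Id$ on $B(y_k,r\rho^k)$. Lemma~\ref{lem:tube}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eight}]
Part (i) follows from \eqref{eq:safe}. For (ii), choose even integers $m$ with $e_m/s\to(\kappa+1)/2$ as $h\to0$. Uniformly in the stated range of $\gamma$,
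\[
P_m/s^2=-(\kappa-1)^2/4+2(\kappa-1)\gamma/h+o(1)<0,
\]
which settles $d\ge2$.

For $d=1$, put $\theta=2\pi/m$, $\phi_k=(k+\frac14)\theta$ and $y_k=\cos\phi_k$. These $m$ points are distinct, and they are nonzero because $m$ is even. They solve \eqref{eq:HB} if $U'(y_k)=\lambda y_k+f(y_k)$, where
\[
\lambda=\frac{(1+\beta)e_m}{2s}\to\frac{\kappa+1}2,\qquad f(y_k)=\frac{(1-\beta)\sin\theta}s\,\sin\phi_k .
\]
The difference quotient of $\sin\phi$ with respect to $\cos\phi$ between $\phi_k$ and $\phi_l$ is $-\cot\frac{\phi_k+\phi_l}2$, of modulus at most $\cot(\theta/4)$. Hence $f$ has Lipschitz constant at most
\[
(4+o(1))\gamma/h<\min\{\lambda-1,\kappa-\lambda\}.
\]
Since $f$ is odd, the same constant bounds $|f(y_k)/y_k|$. The extension $f(\Lambda^jy_k)=\Lambda^jf(y_k)$ therefore satisfies the hypothesis of Lemma~\ref{lem:flat} for large $\Lambda$.

The resulting potential has the cycles $(\Lambda^jy_k)_k$ for all $j\ge0$. By Lemma~\ref{lem:tube}(i), for large $j$ there is an open set of states from which the chain avoids $B(0,1)$ for $n$ steps with probability at least $\Pp(|\xi_1|\le c\Lambda^j)^n$. The base tends to $1$ as $j\to\infty$. Geometric ergodicity would give one $a>0$ for which the hitting time $T$ of $B(0,1)$ satisfies $\E_ze^{aT}<\infty$ for almost every $z$ \cite[Chapter~15]{MT}. This is a contradiction.
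\end{proof}

\section{Ergodicity in dimension one}\label{sec:erg}

This section proves Theorem~\ref{thm:line}(i). By Corollary~\ref{cor:eight}(i) we may assume $\gamma\le\kappa h/8$. Then $\eta\sim h$ and $\nu:=(1-\beta)/\eta\sim\gamma$, so it suffices to treat
\begin{equation}\label{eq:regime}
C_\star\eta^{3/2}\log(1/\eta)\le\nu\le\kappa\eta
\end{equation}
with $C_\star$ large and then $\eta$ small. Constants depend only on $\kappa$ unless indicated. We normalize $U(0)=U'(0)=0$. The normalized class is invariant under $U\mapsto R^{-2}U(R\,\cdot)$, so estimates at energies of order one apply at every scale.

Let $H(x,v)=U(x)+v^2/2$ and $n=\lceil1/\eta\rceil$. A \emph{block} consists of $n$ consecutive steps. The map $F$ has Jacobian determinant $\beta$, and $F-\Id$ is $C\eta$-Lipschitz. Hence $F^k$ is a $C$-Lipschitz diffeomorphism for $0\le k\le n$.

\subsection{An energy barrier}

Let $z(t)=(x(t),v(t))$ solve $\dot x=v$, $\dot v=-U'(x)-\nu v$ with $z(0)=z$. Let $S$ be the $1$-periodic function equal to $-t$ on $(-\frac12,\frac12)$, and set
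\[
\cS(z)=\sup_{T\le2}\Bigl|\int_0^TU''(x(t))\,v(t)\,S(t/\eta)\,dt\Bigr| .
\]

\begin{lemma}[Error over one block]\label{lem:block}
If $H(z)\le4$, then
\begin{equation}\label{eq:shadow}
\max_{k\le n}|F^k(z)-z(k\eta)|\le C\eta^2+C\eta\,\cS(z)=O(\eta),\qquad \int_0^1v(t)^2\,dt\ge cH(z).
\end{equation}
Consequently $H(F^nz)\le(1-c\nu)H(z)+C\eta^2+C\eta\,\cS(z)$.
\end{lemma}

\begin{proof}
Let $g(t)=U'(x(t))$. Since $\dot g$ is bounded and $\nu=O(\eta)$, Taylor expansion gives
\[
z((k+1)\eta)-F(z(k\eta))=(0,-r_k)+O(\eta^3),
\]
where, after an integration by parts,
\[
r_k=\int_{k\eta}^{(k+1)\eta}\bigl(g(t)-g((k+\tfrac12)\eta)\bigr)\,dt=\eta\int_{k\eta}^{(k+1)\eta}\dot g(t)S(t/\eta)\,dt .
\]
The partial sums of these defects are at most $C\eta^2+\eta\cS(z)$. The errors $d_k=|F^k(z)-z(k\eta)|$ therefore satisfy $d_k\le C\eta^2+\eta\cS(z)+C\eta\sum_{j<k}d_j$, and Gronwall's inequality gives the first bound.

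If $|v|\le c|z|$ throughout $[0,1]$ with $c$ small, then $|x|\ge|z|/2$ there, so $\dot v$ has constant sign and modulus at least $|z|/4$. This is impossible for $z\ne0$. Since $v$ is $C|z|$-Lipschitz, the second bound follows. The last assertion uses $\frac d{dt}H(z(t))=-\nu v^2$.
\end{proof}

Fix $w=C_0\eta$, with $C_0$ so large that $H(z)\le4$ implies
\begin{equation}\label{eq:w}
H(F^nz)\le H(z)+w/4,\qquad H(z(t))\ge H(z)-w\quad(0\le t\le2).
\end{equation}

\begin{lemma}[Barrier]\label{lem:barrier}
There is an interval $[E,E+w]\subset[2,3]$, depending on $U$, such that
\[
H(F^nz)\le H(z)-c_1\nu\qquad\text{whenever }H(z)\in[E,E+w].
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor1/(3w)\rfloor$ and $E_i=2+3wi$ for $0\le i<N$. For $l\ge1$ put
\[
M_{i,l}=\sup\Bigl|\int_IU''(x(t))\,v(t)\,e^{2\pi\ii lt/\eta}\,dt\Bigr|,
\]
where the supremum is over $z$ with $H(z)\in[E_i,E_i+w]$ and open intervals $I\subset[0,2]$ on which $v\ne0$. Since $\ddot v+\nu\dot v+U''(x)v=0$, Sturm comparison separates the zeros of $v$ by at least $\pi/\sqrt\kappa$. Thus $[0,2]$ splits into boundedly many such intervals. The Fourier coefficients of $S$ are $O(1/l)$, and truncation at $l\le1/\eta$ leaves an $L^2$ error $O(\eta^{1/2})$. Hence
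\begin{equation}\label{eq:SM}
\cS(z)\le C\eta^{1/2}+C\sum_{l\le1/\eta}\frac{M_{i,l}}l\qquad\text{if }H(z)\in[E_i,E_i+w].
\end{equation}

Fix $l$ and choose an admissible pair $(z,I)$ for each $i$. On $I$ we may use the position $y$ as the variable. It ranges over an interval $J_i\subset[-3,3]$. Let $u_i(y)$ be the speed and $H_i(y)=U(y)+u_i(y)^2/2$ the energy. The modulus of the integral equals $|\int U''\phi_i\,dy|$, where
\[
\phi_i=\mathbf 1_{J_i}\,e^{2\pi\ii l\,t_i/\eta},\qquad t_i'=1/u_i ;
\]
when $v<0$ we have taken a complex conjugate. Each $u_i$ has supremum and total variation $O(1)$. Each $H_i$ is monotone with values in $[E_i-w,E_i+w]$, so $|H_i-H_j|\ge|i-j|w$. For $i\ne j$, the function
\[
\frac1{t_i'-t_j'}=\frac{u_iu_j(u_i+u_j)}{2(H_j-H_i)}
\]
on $J_i\cap J_j$ therefore has supremum and total variation at most $C/(|i-j|w)$. One integration by parts gives
\[
|\langle\phi_i,\phi_j\rangle_{L^2}|\le\frac C{l\,|i-j|}.
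\]
For suitable complex numbers $\eps_i$ of modulus one, the Cauchy--Schwarz inequality now yields
\[
\sum_i\Bigl|\int U''\phi_i\,dy\Bigr|\le C\Bigl\|\sum_i\eps_i\phi_i\Bigr\|_{L^2}\le C\sqrt{N\bigl(1+l^{-1}\log N\bigr)}.
\]
The choices were arbitrary, so this also bounds $\sum_iM_{i,l}$. Since $N\asymp1/\eta$, the average over $i$ of the right side of \eqref{eq:SM} is at most $C\eta^{1/2}\log(1/\eta)$. Choose $E=E_i$ for an index that does at least as well as the average. Lemma~\ref{lem:block} and \eqref{eq:regime} finish the proof when $C_\star$ is large.
\end{proof}

\subsection{The costs of ascent and descent}

A \emph{controlled orbit} is a sequence $z_{k+1}=F(z_k)+\iota(u_{k+1})$, and its \emph{cost} is $\sum u_k^2$. We show that tripling the energy costs much more than dividing it by four.

\begin{lemma}[Ascent]\label{lem:up}
Suppose a controlled orbit has $H(z_0)=1$ and $H(z_{jn})>3$ for some $j$. Then, for some $l\ge1$, there are $l$ consecutive blocks among the first $j$ with total cost at least $c_2\nu\eta(\eta+l\nu)$.
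\end{lemma}

\begin{proof}
Decrease $c_1$ so that $c_1\nu\le w/4$. If the block starting at time $in$ has cost $K_i$, then
\begin{equation}\label{eq:disp}
|z_{(i+1)n}-F^n(z_{in})|\le C\sqrt{K_i/\eta}.
\end{equation}
When $H(z_{in})\le3$, Young's inequality gives
\[
H(z_{(i+1)n})\le H(F^nz_{in})+\tfrac12c_1\nu+\frac{CK_i}{\nu\eta}.
\]
Take the first block endpoint with energy above $E+w$ and the last earlier one with energy below $E$. Sum over the $l$ blocks between them, using \eqref{eq:w} for the first and Lemma~\ref{lem:barrier} for the others. This gives
\[
w\le\frac w4-c_1\nu(l-1)+\frac12c_1\nu l+\frac C{\nu\eta}\sum K_i\le\frac w2-\frac12c_1\nu l+\frac C{\nu\eta}\sum K_i .\qedhere
\]
\end{proof}

\begin{lemma}[Descent]\label{lem:down}
Let $J=\lceil10\nu^{-1}\log(1/\eta)\rceil$. From every $z$ with $H(z)=1$, some controlled orbit reaches $\{H<\frac14\}$ at the end of one of its first $J$ blocks, at cost at most
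\[
K_\downarrow=C\eta^5\nu^{-1}\log(1/\eta).
\]
By \eqref{eq:regime}, $K_\downarrow=o(\nu\eta^2)$ as $\eta\to0$.
\end{lemma}

\begin{proof}
We follow a weighted area of the reachable set. If small controls enlarge the set substantially, this area grows. If they do not, the set is nearly invariant under small translations. The energy error then averages out over it, and friction makes the weighted area grow.

\emph{Step 1: reachable sets.} From any state $z$, one block can reach $F^n(z)+\zeta$ at cost $C\eta|\zeta|^2$. Indeed, let $y_k$ and $\widetilde y_k$ be the force-evaluation points of the free and controlled orbits, and use the feedback
\[
u_{k+1}=\eta\bigl(U'(\widetilde y_k)-U'(y_k)\bigr)+\eta(a+bk\eta).
\]
The difference $\zeta_k=(\zeta_k^x,\zeta_k^v)$ of the orbits satisfies
\[
\zeta_{k+1}=\zeta_k+\eta(\zeta_k^v,a+bk\eta)+O\bigl(\eta^2(|\zeta_k|+|a|+|b|)\bigr).
\]
Thus $\zeta_n=(\frac a2+\frac b6,a+\frac b2)+O(\eta(|a|+|b|))$. The linear part is invertible, so Brouwer's theorem gives $|a|+|b|\le C|\zeta|$ with $\zeta_n=\zeta$. The controls are then $O(\eta|\zeta|)$, as required.

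Let $\delta=C_1\eta^2$, with $C_1$ to be chosen, and define
\[
D_0=\{z\},\qquad D_{j+1}=F^n(D_j)+B(0,\delta).
\]
For $j\le J$, every point of $D_j$ is reachable at cost $CJ\eta\delta^2\le K_\downarrow$. Lemma~\ref{lem:up} gives $H\le3$ on $D_j$. Suppose, for a contradiction, that also $H\ge\frac14$ on $D_j$ for all $j\le J$. Put $f=e^{-\lambda H}$ and $I_j=\int_{D_j}f$, with $\lambda$ to be chosen.

\emph{Step 2: approximate translation invariance.} Fix $1\le j<J$ and define $\theta\ge0$ by $|D_{j+1}|=(1+\theta)|F^nD_j|$. Let $D=F^kD_j$ with $0\le k<n$. The map $F^{n-k}$ sends the $c\delta$-neighborhood of $D$ into $D_{j+1}$ and has constant Jacobian. That neighborhood therefore has area at most $(1+\theta)|D|$. So $|D\triangle(D+\zeta)|\le2\theta|D|$ for $|\zeta|\le c\delta$, and the triangle inequality gives
\begin{equation}\label{eq:shift}
|D\triangle(D+\zeta)|\le C\theta\,\frac\eta\delta\,|D|\qquad\text{for }|\zeta|\le2\eta .
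\end{equation}

\emph{Step 3: cancellation of the energy error.} On $\{H\le4\}$, which contains $D$, the definition of $F$ gives
\[
H\circ F-H=-\nu\eta v\,\frac{v+v^+}2+\int_{-\eta v/2}^{\eta v^+/2}\bigl(U'(y+t)-U'(y)\bigr)\,dt=-\nu\eta v^2+q+O(\eta^3),
\]
where
\[
q(x,v)=\int_0^{\eta v/2}\bigl(g_t(x,v)-g_t(x-t,v)\bigr)\,dt,\qquad
g_t(x,v)=U'(x+\tfrac\eta2v+t)-U'(x+\tfrac\eta2v).
\]
Here $|t|\le2\eta$ and $|g_t|\le\kappa|t|$. In $\int_Dfq$, move the translation in $x$ from $g_t$ onto $f\mathbf 1_D$. By \eqref{eq:shift},
\[
\Bigl|\int_Dfq\Bigr|\le C\eta^2\sup_{|t|\le2\eta}\bigl\|(f\mathbf 1_D)(\cdot+t,\cdot)-f\mathbf 1_D\bigr\|_{L^1}\le C_\lambda\eta^3(1+\theta/\delta)|D| .
\]

\emph{Step 4: growth.} By convexity, $f\circ F-f\ge-\lambda f\,(H\circ F-H)$. Integrate over $D$, pull back to $D_j$, and sum over $k<n$. By \eqref{eq:shadow}, $\eta\sum_{k<n}(fv^2)\circ F^k\ge c_3f$ on $D_j$, with $c_3$ independent of $\lambda$, once $\eta$ is small depending on $\lambda$. With $\lambda=5/c_3$ we obtain
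\[
\int_{D_j}f\circ F^n\ge(1+5\nu)I_j-C_2\eta^2(1+\theta/\delta)|D_j| ,
\]
where $C_2$ does not depend on $C_1$. The set $D_{j+1}\setminus F^nD_j$ has area $\theta\beta^n|D_j|$, and $f\ge e^{-3\lambda}$ on it. Hence
\[
\beta^{-n}I_{j+1}\ge(1+5\nu)I_j-C_2\eta^2|D_j|+\theta|D_j|\bigl(e^{-3\lambda}-C_2/C_1\bigr).
\]
Take $C_1=C_2e^{3\lambda}$. Since $|D_j|\le e^{3\lambda}I_j$, $\eta^2=o(\nu)$ and $\beta^n\ge1-2\nu$, we conclude that $I_{j+1}\ge(1+\nu)I_j$. But $I_1\ge c\eta^4$ and $I_J\le C$, while $(1+\nu)^{J-1}\ge\eta^{-5}$. This is a contradiction for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}(i)}

Put $a=c_2\nu\eta^2/(400\sigma^2)$ and $W=e^{aH}$. Fix $\eta$ small enough that $2K_\downarrow/\sigma^2\le a/4$. Start the chain at $z$ with $H(z)=R^2$. Then $Z_k/R$ is a controlled orbit for the potential $R^{-2}U(R\,\cdot)$, with controls $\sigma\xi_k/R$. Below, $R$ is large depending on all the fixed parameters. Let $M=\lfloor e^{aR^2/2}\rfloor$ and
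\[
T=M\wedge\min\{j\ge1:\ H(Z_{jn})\notin(R^2/2,3R^2]\}.
\]

A sum of $k$ squared standard Gaussians exceeds $t$ with probability at most $2^{k/2}e^{-t/4}$. Lemma~\ref{lem:up} and a union bound give
\[
\Pp\bigl(H(Z_{Tn})>3R^2\bigr)\le M\sum_{l\ge1}2^{ln/2}e^{-100aR^2(1+l\nu/\eta)}\le e^{-99aR^2}.
\]

From any rescaled state with energy in $(\frac12,3]$, at most two applications of Lemma~\ref{lem:down}, each at its own scale, give a control $u$ that reaches energy below $\frac14$. It uses at most $2J$ blocks and has $|u|^2\le4K_\downarrow$. Since $F$ is Lipschitz, every control within distance $\eps_0$ of $u$ reaches energy below $\frac12$, with $\eps_0$ independent of $R$ and of the state. A standard Gaussian vector $\xi$ satisfies $\Pp(|\xi-b|\le t)\ge e^{-|b|^2/2}\,\Pp(|\xi|\le t)$. The noise therefore produces such a control with probability at least $\frac12e^{-aR^2/4}$. By the Markov property,
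\begin{equation}\label{eq:fail}
\Pp\bigl(H(Z_{Tn})>R^2/2\bigr)\le e^{-99aR^2}+\bigl(1-\tfrac12e^{-aR^2/4}\bigr)^{\lfloor M/(2J)\rfloor}\le2e^{-99aR^2}.
\end{equation}

It remains to control the overshoot. From a state with $H\le3R^2$, estimate \eqref{eq:disp} and the inequality $H(z+\zeta)\le2H(z)+\kappa|\zeta|^2$ give
\[
H(Z_n)\le8R^2+C\sigma^2\eta^{-1}\sum_{k\le n}\xi_k^2 .
\]
Since $a\sigma^2/\eta=O(\nu\eta)$ is small, $\E W(Z_n)^2\le2^{n/2}e^{16aR^2}$ from every such state. Summing over the possible values of $T$ gives $\E_zW(Z_{Tn})^2\le2^{n/2}e^{17aR^2}$. By \eqref{eq:fail} and the Cauchy--Schwarz inequality, there is $R_0$ such that
\[
\E_z\bigl[W(Z_{Tn})+T\bigr]\le2e^{aR^2/2}+1\le W(z)\qquad\text{for }R>R_0 .
\]

Iterate this stopping rule until the chain is stopped in $\mathcal K=\{H\le R_0^2\}$. The value of $W$ plus the number of elapsed blocks is a nonnegative supermartingale along these stopping times. So $(Z_{jn})_j$ hits $\mathcal K$ in mean time at most $W(z)$. Since $\E_zW(Z_n)$ is bounded on $\mathcal K$, the mean return time to the small set $\mathcal K$ is bounded on $\mathcal K$. The block chain thus has an invariant law \cite[Theorem~10.4.10]{MT}, and \eqref{eq:normal} is ergodic. \qed

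\section{Transience in dimension one}\label{sec:trans}

This section proves Theorem~\ref{thm:line}(ii). We perturb a harmonic oscillator that makes one revolution in $m$ steps. Over many revolutions, its rescaled log-amplitude $p$ and phase $q$ follow a planar Hamiltonian flow. We first design a Hamiltonian with an orbit along which $p\to\infty$, then realize it by a force, and finally find an exactly self-similar orbit of \eqref{eq:HB}.

\subsection{The averaged Hamiltonian}

Let $N=4\pi$. For odd $n$ and $\ell\in\{1,2\}$ put $u_{n,\ell}=n/(\ell N)$ and $\alpha_{n,\ell}=(1+u_{n,\ell}^2)^{-3/2}$. With sums over odd $n$, define
\[
B_1(q)=-\alpha_{1,1}\cos q+\sum_{n\ge3}\alpha_{n,1}\cos nq,\qquad B_2(q)=\sum_{n\ge1}\alpha_{n,2}\cos nq,
\]
and, for $b>0$,
\[
\Phi(p,q)=B_1(q)\cos p-bB_2(q)\cos2p,\qquad \mathcal X=(-\partial_q\Phi,\partial_p\Phi).
\]
Since $\alpha_{n,\ell}=O(n^{-3})$, the function $\Phi$ is $C^1$, and $\mathcal X$ is bounded and uniformly continuous.

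\begin{lemma}[An unbounded level curve]\label{lem:curve}
For some $b>0$ there are $T>0$ and a solution of $\dot\zeta=\mathcal X(\zeta)$ in the strip $|q|<\pi/2$ with $\zeta(t+T)=\zeta(t)+(2\pi,0)$. It is the only solution with its initial value.
\end{lemma}

\begin{proof}
The function $(1+u^2)^{-3/2}$ is a positive mixture of the functions $e^{-tu^2}$. The sum of $e^{-tn^2}\cos nq$ over odd $n\ge1$ is a positive multiple of the Dirichlet heat kernel of $(-\frac\pi2,\frac\pi2)$ at $(0,q)$. Hence $B_2>0$ on that interval. Also $B_1(0)>0$, because $\alpha_{3,1}+\alpha_{5,1}>1$. Since $\int_0^{\pi/2}B_1\cos q\,dq<0$, some $q_1\in(0,\frac\pi2)$ has $B_1(q_1)<0$.

Work on the cylinder $p\in\R/2\pi\Z$. Let $\Gamma$ be the noncontractible loop that follows $q=0$ where $\cos p\ge0$ and $q=q_1$ where $\cos p\le0$, joined by segments at $\cos p=0$. On those segments $\Phi=bB_2>0$. Elsewhere on $\Gamma$ we have $\Phi=|B_1||\cos p|-bB_2\cos2p$, which is positive for small $b$. Fix such a $b$. On the boundary of the strip, $\Phi=0$.

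At a critical point in the strip, either $\sin p=0$ or $B_1=4bB_2\cos p$. Its critical value is then a critical value of one of the $C^1$ functions $\pm B_1-bB_2$ and $bB_2+B_1^2/(8bB_2)$. By Sard's theorem in one variable, there is a regular value in $(0,\min_\Gamma\Phi)$. Its level set in the strip is a finite union of disjoint embedded circles separating $\Gamma$ from the boundary, so one of them is noncontractible. The field $\mathcal X$ is tangent to this circle and does not vanish there. We obtain a solution along which $p$ changes by $\pm2\pi$ per period. Since $\Phi$ is even in $q$, the path $(p(-t),-q(-t))$ is also a solution, and we may choose the plus sign.

Every solution conserves $\Phi$. One that starts on this circle stays on it, and its arclength solves a scalar autonomous equation with positive continuous right side. This gives uniqueness.
\end{proof}

\subsection{A resonant force}

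Let $m$ be odd, $\omega=e^{2\pi\ii/m}$ and $Nm\le\tau\le(N+1)m$. Define $G(0)=0$ and
\[
G(y)=\frac{|y|}m\sum_{\ell=1}^2b^{\ell-1}\sqrt{\frac{\pi\ell^3N}8}\,\cos(\ell\tau\log|y|).
\]
Then $G$ is $C$-Lipschitz and $|G(y)|\le C|y|/m$, with $C$ absolute. Moreover $G(\Lambda y)=\Lambda G(y)$ for $\Lambda=e^{2\pi/\tau}$. For $w\in\mathbb C\setminus\{0\}$ put
\[
p=\tau\log|w|,\qquad q=m\arg w,\qquad \Sigma_k(w)=\sum_{j=0}^{k-1}\frac{\ii\,G(\Re\,\omega^jw)}{\omega^jw}.
\]

\begin{lemma}[Sums over one revolution]\label{lem:sums}\leavevmode
\begin{enumerate}
\item[\rm(i)] $|\Sigma_k(w)|\le Cm^{-1/2}$ for all $k\le m$ and $w\ne0$, with $C$ absolute.
\item[\rm(ii)] For every $\eps>0$ and all large odd $m$ there is $\tau=Nm+O_\eps(1)$ such that, for all $w\ne0$,
\[
\bigl|\sqrt m\,\Sigma_m(w)+N^{-1}\partial_q\Phi(p,q)-\ii\,\partial_p\Phi(p,q)\bigr|\le\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
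(i) Let $\phi_j=\arg w+2\pi j/m$. It suffices to bound $\sum_{j<k}e^{\pm\ii\phi_j}|\cos\phi_j|^{1+\ii\ell\tau}$ by $C\sqrt m$. Van der Corput's test \cite[Theorem~2.2]{GK} bounds an exponential sum of length $L$, whose phase has second derivative of size $\asymp\Delta$, by $C(L\Delta^{1/2}+\Delta^{-1/2})$. On an arc where $|\cos\phi|\asymp\delta$ with $\delta\ge m^{-1/2}$, the phase $\ell\tau\log|\cos\phi_j|$ has $L=O(m\delta)$ and $\Delta=1/(m\delta^2)$. Its partial sums are therefore $O(\sqrt m)$, and for smaller $\delta$ this bound is trivial. The weight $e^{\pm\ii\phi}|\cos\phi|$ has supremum and variation $O(\delta)$ on the arc. Sum by parts, then sum over dyadic $\delta$.

(ii) Write $|\cos\phi|^{1+\ii\tau}=\sum_jc_j(\tau)e^{\ii j\phi}$. The coefficients are even in $j$ and vanish for odd $j$. For even $j$, Cauchy's beta integral and the reflection formula give
\[
c_j(\tau)=\frac{2^{-1-\ii\tau}\,\Gamma(2+\ii\tau)}{\Gamma(\frac{3+j+\ii\tau}2)\Gamma(\frac{3-j+\ii\tau}2)},\qquad
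|c_j(\tau)|=\frac{2|\Gamma(2+\ii\tau)|\cosh(\pi\tau/2)}{\pi\,|(1+\ii\tau)^2-j^2|}\le\frac{C\tau^{3/2}}{j^2+\tau^2}.
\]
Summing over the roots of unity retains the indices $j=nm+1$, with $n$ odd because $m$ is odd. Thus
\begin{equation}\label{eq:alias}
\sqrt m\,\Sigma_m(w)=\ii\sum_{\ell=1}^2\frac{\ell b^{\ell-1}}2\sum_{n\text{ odd}}\Re\bigl(e^{\ii\ell p}d_{n,\ell}\bigr)e^{\ii nq},\qquad
d_{n,\ell}=\sqrt{\frac{\pi\ell Nm}2}\,c_{nm+1}(\ell\tau),
\end{equation}
where $n$ has either sign and $|d_{n,\ell}|\le C/n^2$.

Let $\tau=Nm+t$ with $t\ge0$ bounded. Then
\[
c_{nm+1}(\ell\tau)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\ii\phi}(\cos\phi)^{1+\ii\ell t}\,e^{\ii m(\ell N\log\cos\phi-n\phi)}\,d\phi .
\]
The phase has one critical point, at $\tan\phi=-u_{n,\ell}$, with second derivative $-\ell N(1+u_{n,\ell}^2)$. Away from it, including near the endpoints, an integration by parts gives $O(1/m)$. For fixed $n$, stationary phase yields, uniformly for bounded $t$,
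\[
d_{n,\ell}=\alpha_{n,\ell}(1+\ii u_{n,\ell})\,e^{\ii\Theta_{n,\ell}}+o(1),\qquad
\Theta_{n,\ell}=\Theta^{(m)}_{n,\ell}-\frac{\ell t}2\log(1+u_{n,\ell}^2),
\]
where $\Theta^{(m)}_{n,\ell}$ is real, even in $n$, and independent of $t$. Substitute the leading term into \eqref{eq:alias} and pair $n$ with $-n$. The result is $(-N^{-1}\partial_q+\ii\partial_p)$ applied to
\[
\sum_{\ell=1}^2b^{\ell-1}\sum_{n\ge1\text{ odd}}\alpha_{n,\ell}\sin(\ell p+\Theta_{n,\ell})\cos nq .
\]
This function equals $\Phi$ if $\Theta_{n,1}=\pi/2$ for $n\ge3$ and all other phases equal $-\pi/2$.

The tails are uniformly summable, so only finitely many phases need to be close to these values modulo $2\pi$. The numbers $\log(1+u_{n,\ell}^2)$, for odd $n\ge1$ and $\ell\in\{1,2\}$, are linearly independent over $\mathbb Q$. Indeed, an integer relation would make $\prod(1+(n/\ell)^2X)^{k_{n,\ell}}$ equal to $1$ at the transcendental point $X=N^{-2}$, and hence identically. The ratios $n/\ell$ are distinct, so every exponent vanishes. By Kronecker's theorem, a sufficiently long fixed interval of values of $t$ brings the finitely many phases within any prescribed distance of their targets, whatever the offsets $\Theta^{(m)}_{n,\ell}$. Taking $m$ large completes the proof.
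\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}(ii)}

\emph{Step 1: a closing condition that survives small errors.} Take the solution $\zeta$ of Lemma~\ref{lem:curve}, and shift time so that $\dot p>0$ at $\zeta(0)=(p_0,q_0)$. Choose $q_*<\pi/2$ with $|q|<q_*$ along it. Let $\mathcal N$ be an open square of side less than $1$, centered at $(p_0+2\pi,q_0)$, on which $\partial_q\Phi<0$. Choose $a_0\in(0,1)$ with $\zeta(aT)\in\mathcal N$ for $|a-1|\le a_0$. For $|a-1|\le a_0$ and $|\Omega|\le\Omega_0$ consider
\begin{equation}\label{eq:ode}
(\dot p,\dot q)=a\bigl(\mathcal X(p,q)+(0,\Omega)\bigr),\qquad (p,q)(0)=(p_0,q_0).
\end{equation}
If $\Omega_0\in(0,1)$ is small, every solution has the following properties:
\begin{enumerate}
\item[(a)] $|q|<q_*$ on $[0,T]$, and $(p,q)(T)\in\mathcal N$;
\item[(b)] $p(T)-p_0-2\pi$ has the sign $\pm$ when $a=1\pm a_0$;
\item[(c)] $\Phi(p_0,q_0)-\Phi(p(T),q(T))$ has the sign $\pm$ when $\Omega=\pm\Omega_0$.
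\end{enumerate}
For $\Omega=0$ the only solution is $\zeta(at)$, so (a) and (b) follow from the Arzel\`a--Ascoli theorem. Since $\Phi+\Omega p$ is conserved, the quantity in (c) equals $\Omega(p(T)-p_0)$, which gives (c). All three conditions are open. By Arzel\`a--Ascoli again, there is $\eps_0>0$ such that they hold for every continuous path that satisfies the integral form of \eqref{eq:ode} with uniform error at most $\eps_0$.

\emph{Step 2: the discrete oscillator.} Let $\eps>0$ be small, and let $m$ be an odd integer nearest to $2\pi/\sqrt{s(\kappa+1)/2}$. If $\gamma\le ch^{3/2}$ with $c=c(\eps)$ small, then $m\asymp1/h$ and $1-\beta\le\eps^2m^{-5/2}$. Take $\tau$ from Lemma~\ref{lem:sums}(ii), and define
\[
w_{k+1}=\mu\Bigl(w_k+\frac{\ii\eps a}mG(\Re w_k)\Bigr),\qquad
\mu=\sqrt\beta\,\omega\,e^{\ii\eps a\Omega m^{-5/2}},\qquad w_0=e^{p_0/\tau+\ii q_0/m}.
\]
Put $y_k=\Re w_k$. Then $y_{k-1}=\Re(w_k/\mu)$ and $\beta/\mu=\bar\mu$. Hence $(y_k)$ solves \eqref{eq:HB} with $U'(y)$ replaced by $\lambda y+f(y)$, where
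\[
\lambda=\frac{|1-\mu|^2}s,\qquad f=\frac{\eps a\Im\mu}{sm}\,G .
\]
As $h\to0$ we have $\lambda\to(\kappa+1)/2$, and $f$ has Lipschitz constant at most $C\kappa\eps$. We require $\eps$ to make this less than $(\kappa-1)/4$.

\emph{Step 3: one revolution.} Write $\mu=\omega(1+\chi)$, so that $\chi=\ii\eps a\Omega m^{-5/2}+O(\eps^2m^{-5/2})$. For any nonzero starting point $w_0$, the rotated sequence $\widetilde w_k=\omega^{-k}w_k$ satisfies
\[
\widetilde w_{k+1}=(1+\chi)\Bigl(\widetilde w_k+\frac{\ii\eps a}m\,\omega^{-k}G(\Re\,\omega^k\widetilde w_k)\Bigr).
\]
Let $D=\max_{k\le m}|\widetilde w_k/w_0-1|$. Summing the increments and using the Lipschitz bound for $G$ gives
\[
\widetilde w_k/w_0-1=k\chi+\frac{\eps a}m\Sigma_k(w_0)+O(\eps D)+O(\eps^2m^{-3/2}),\qquad k\le m .
\]
For small $\eps$, Lemma~\ref{lem:sums}(i) yields $D\le C\eps m^{-3/2}$. Substituting this back and using Lemma~\ref{lem:sums}(ii), we find
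\[
\log(w_m/w_0)=\eps am^{-3/2}\Bigl(-N^{-1}\partial_q\Phi+\ii(\partial_p\Phi+\Omega)+O(\eps)\Bigr),
\]
with the derivatives evaluated at the coordinates of $w_0$.

Let $(p_j,q_j)$ be the coordinates of $w_{jm}$, with $q_j$ lifted using these small logarithms. Since $\tau/m\to N$,
\[
(p_{j+1},q_{j+1})-(p_j,q_j)=\eps m^{-1/2}\Bigl(a\bigl(\mathcal X(p_j,q_j)+(0,\Omega)\bigr)+O(\eps)+o(1)\Bigr)
\]
as $h\to0$, uniformly in $j$, $a$ and $\Omega$.

\emph{Step 4: an exact self-similar orbit.} Let $J=\lfloor T\sqrt m/\eps\rfloor$. The polygonal path through $(p_j,q_j)$ at the times $jT/J$ solves the integral form of \eqref{eq:ode} with error $O(\eps)+o(1)$. Fix $\eps$ small and then take $h$ small, so that the path has properties (a)--(c).

The endpoint $(p_J,q_J)$ depends continuously on $(a,\Omega)$. The quantities in (b) and (c) have opposite signs on the respective opposite sides of the parameter rectangle. By the Poincar\'e--Miranda theorem they have a common zero. At that parameter, $p_J=p_0+2\pi$ and $\Phi(p_J,q_J)=\Phi(p_0,q_0)$. Since $\partial_q\Phi<0$ on $\mathcal N$, this forces $q_J=q_0$. Thus $w_{Jm}=\Lambda w_0$, and self-similarity of $G$ gives
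\[
y_{k+Jm}=\Lambda y_k\qquad\text{for all }k\ge0 .
\]

No $y_k$ vanishes. For $k<Jm$, the number $m\arg w_k$ is within $O(m^{-1/2})$ of $(-q_*,q_*)$ modulo $2\pi$. But $m$ is odd, so $\Re w_k=0$ would require $m\arg w_k\in\frac\pi2+\pi\Z$. Lemma~\ref{lem:flat} therefore applies with $\mathcal O=\{y_0,\dots,y_{Jm-1}\}$. It gives $U\in\cU_\kappa^1$ with the same orbit and with $U''=\lambda$ on $B(y_k,r|y_k|)$. Lemma~\ref{lem:tube}(ii), with $\rho=\Lambda^{1/(Jm)}$, proves transience. \qed

\section{Consequences, scope and open problems}\label{sec:disc}

Let $C_*>(3+\sqrt5)^2$ and $\kappa\ge2C_*$. By \cite[Lemma~3.3]{BR}, a stable tuning whose worst-case contraction factor on Gaussian targets is below $(\kappa-C_*)/(\kappa+C_*)$ has $P_m<0$ for some $m$. Theorem~\ref{thm:plane}(ii) then strengthens the dichotomy of that paper. A tuning is either nonaccelerated on some Gaussian target, or it is transient on some target in $\cU_\kappa^2$, even when started from the Gibbs measure.

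Bounds on higher derivatives do not prevent transience. Our examples are mollified at a fixed scale, so their derivatives of each order $k\ge3$ are bounded. The dilation $R^2U(x/R)$ makes finitely many of these derivatives as small as desired and preserves the hypotheses of Lemma~\ref{lem:tube}(ii).

The proofs also apply to the deterministic heavy-ball method on the line, for small $s$ and fixed $\kappa$. Exponential divergence occurs for some potential when $1-\beta\le cs^{5/4}$. Every orbit is bounded when $1-\beta\ge Cs^{5/4}\log(1/s)$, by Lemma~\ref{lem:up} with zero controls and the proof of Theorem~\ref{thm:plane}(i). Cycles persist up to the much larger value $1-\beta\sim(\kappa-1)s/8$.

These are worst-case results, and the transient potentials depend on $h$ and $\gamma$. For a fixed friction, \eqref{eq:safe} holds at all sufficiently small step sizes.

We have not decided whether the logarithm in Theorem~\ref{thm:line}(i) is needed, and we have not tracked the dependence of its constants on $\kappa$. It also remains open how slowly the one-dimensional chain can converge between the scales $h^{3/2}\log(1/h)$ and $(\kappa-1)h/8$.

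\end{document}
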